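# On the strong efficiency of adaptive MCMC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive Markov chain Monte Carlo (MCMC) process is *strongly efficient*, in the sense of Andrieu and Atchadé, if it can be coupled with the optimally tuned Markov chain so that the two agree from some finite time on. This has appeared to be out of reach for parameters learned at the Monte Carlo rate. We attain it by running $N$ chains which learn from one another, each following a stochastic approximation recursion with the sign reversed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Fisher information of the proposal multiplied by the asymptotic covariance of the parameter estimate. Each chain is strongly efficient as soon as $N>1+\lambda_1$. For every $N$, the relative entropy of its first $n$ steps with respect to the optimal chain is at most $(\kappa_N+o(1))\log n$, where
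$$\kappa_N=\frac1{2N}\sum_j\Big(\sqrt{\lambda_j}-\sqrt{N-1}\Big)_+^2 .$$
In smooth parametric families, outside a null set of targets, no consistent rule which learns from the trajectories can improve the threshold or the constant. As an application we obtain a strongly efficient adaptive Metropolis algorithm. For Gaussian targets in dimension $d$, $O(d)$ chains suffice.

**Key words:** Adaptive Markov chains, Coupling, Fisher information, Metropolis algorithm, Parallel chains, Relative entropy.

**MSC Numbers:** 60J22, 65C40, 62B10, 62L20

## 1 Introduction

A Markov chain Monte Carlo sampler for a distribution $\pi$ usually comes with a tuning parameter. One has a family $\{P_\theta,\theta\in\Theta\}$ of kernels which preserve $\pi$, and a preferred value $\theta^*$ which depends on unknown features of $\pi$, such as its covariance. Adaptive algorithms, of which that of Haario et al. (2001) is the prototype, estimate $\theta^*$ as they run. Their ergodicity and central limit theory are now well developed (Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Saksman and Vihola (2010), Chimisov et al. (2018), Laitinen and Vihola (2024)), and finite-time bounds on the cost of learning have begun to appear (Hird et al. (2026)). These results describe marginal distributions and ergodic averages.

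Andrieu and Atchadé (2007) asked for more: can the adaptive process actually *become* the optimal chain? They called it strongly efficient if the two can be coupled so as to coincide after a finite time, in which case it inherits the whole asymptotic theory of $P_{\theta^*}$. They proved this when the root mean square errors of $\theta_n$ are summable. Since stochastic approximation gives errors of order $n^{-1/2}$ at best, they suggested that algorithms of this type are not strongly efficient. The difficulty is not an artefact of their proof. Even for independent proposals with deterministic parameters, the theorem of Kakutani (1948) requires $\sum_n|\theta_n-\theta^*|^2<\infty$, which the Monte Carlo rate just misses.

This paper shows that strong efficiency is nevertheless attainable at that rate, and determines its price. What matters is whether the error $\theta_n-\theta^*$ can be predicted from the path of the chain. We run $N$ chains and tune each from the output of the others. Each chain then moves its parameter *against* the score of its own proposals, so as to cancel whatever these proposals reveal about the error. If $N>1+\lambda_1$, every chain couples exactly with the optimal chain (Theorem 2.1). No transition is added or discarded. Below the threshold, the same algorithm keeps the relative entropy of each path within $(\kappa_N+o(1))\log n$ (Theorem 2.2).

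Both statements are sharp (Theorem 4.1 and Corollary 4.1). In a smooth family of targets, the least possible cost of adaptation for a single chain is $\frac12\sum_j\lambda_j\log n$. Pooling the estimates of $N$ chains suggests dividing this cost by $N$. The true constant decreases faster, and it reaches zero at a finite number of chains.

Several ingredients have antecedents. Tuning chains from one another is an established practice (Craiu et al. (2009), Hoffman and Sountsov (2022)). The conversion of an efficient estimate into an almost exact sample belongs to the theory of Le Cam (1986); see Awan and Cai (2020) and Axelrod et al. (2022) for recent constructions, and Merhav et al. (2008) for sequential simulation of an unknown source. An adaptive sampler has less freedom than these procedures, since it can only choose the parameter of its next transition. Our recursion is a nonlinear analogue of the insider's strategy of Kyle (1985) and Back (1992), whose drift is invisible in the filtration of the observed process. For $N=1$ our lower bound is of the type introduced by Rissanen (1984). Its proof uses the integration by parts behind the van Trees inequality (Gill and Levit (1995)) and a localization in the spirit of Bahadur (1964). To our knowledge, the algorithm, the threshold and the formula for $\kappa_N$ are new.

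Section 2 describes the algorithm and states the upper bounds. Section 3 verifies the assumptions for adaptation by empirical moments and treats the adaptive Metropolis algorithm. Section 4 contains the lower bounds. The three theorems are proved in Section 5.

## 2 Statement and discussion of the results

Let $\mathcal X$ and $\mathcal U$ be standard Borel spaces. Let $\Theta\subset\mathbb R^p$ be compact and convex, with Euclidean projection $\Pi$, and let $\theta^*$ be an interior point. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $v^{\otimes2}=vv^T$, and $\mathrm{KL}$ for relative entropy. The total variation distance is $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. For $V\ge1$, put $|f|_V=\sup|f|/V$ and $\|\nu\|_V=|\nu|(V)$. The letter $C$ denotes finite constants.

We consider kernels of the form
$$P_\theta(x,A)=\int q_\theta(u)\,K(x,u,A)\,\mu(du),\tag{1}$$
where the $q_\theta$ are known positive probability densities and $K$ is a Markov kernel. We call $u$ the *innovation*. It is the proposed increment in a random walk Metropolis (RWM) algorithm, the selected coordinate in a random scan Gibbs sampler, and the direction in hit-and-run.

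**(A1)** The map $\theta\mapsto\log q_\theta(u)$ is $C^3$. Its derivatives of orders one to three are bounded on $\Theta$ by a function $W(u)\ge1$ with $\sup_\theta\int W^rq_\theta\,d\mu<\infty$ for all $r$. With $\ell_\theta=\nabla_\theta\log q_\theta$, the matrix $I(\theta)=\int\ell_\theta^{\otimes2}q_\theta\,d\mu$ is nonsingular on $\Theta$.

Under (A1),
$$\Big|\int f\,(q_\theta-q_{\theta'})\,d\mu\Big|\le|\theta-\theta'|\sup_{\phi\in\Theta}\int|f|Wq_\phi\,d\mu .\tag{2}$$
In particular $I$ is Lipschitz. We also have the usual identities $\int\ell_\theta q_\theta\,d\mu=0$ and $\int\nabla\ell_\theta\,q_\theta\,d\mu=-I(\theta)$.

**(A2)** Every $P_\theta$ leaves $\pi$ invariant. There are $V:\mathcal X\to[1,\infty)$, $\rho<1$ and $C$ such that, for all $\theta,x,n$,
$$P_\theta V\le\rho V+C,\qquad\|P^n_\theta(x,\cdot)-\pi\|_V\le C\rho^nV(x).$$

This follows from the usual simultaneous drift and minorization conditions.

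The last assumption says that $\theta^*$ can be estimated at the Monte Carlo rate. A *run* of length $L$ is a process $(\theta_0,X_0)$, $(U_t,X_t,\theta_t)_{1\le t\le L}$, with $\theta_t\in\Theta$, adapted to a filtration $\{\mathcal F_t\}$ and such that, given $\mathcal F_{t-1}$, the pair $(U_t,X_t)$ has law $q_{\theta_{t-1}}(u)\mu(du)K(X_{t-1},u,dx)$. The run is *slow* if $|\theta_t-\theta_{t-1}|\le W(U_t)/L$ for all $t$. Put $\delta_r=\max_t\|\theta_t-\theta^*\|_r$.

**(A3)** There are $\Theta$-valued statistics $T_L=T_L(X_0,U_1,X_1,\dots,U_L,X_L)$ and a positive semidefinite matrix $\Gamma$ such that, for every slow run and every $r\ge2$, the variable $Z=\sqrt L\,(T_L-\theta^*)$ satisfies
$$\|Z\|_r\le C,\tag{3}$$
$$\big\|\mathbb E[Z|\mathcal F_0]\big\|_r+\big\|\mathbb E[Z^{\otimes2}|\mathcal F_0]-\Gamma\big\|_r\le C\,(L^{-1/2}+\delta_{4r}).\tag{4}$$
Here $C$ may depend on $r$ and on an upper bound for $\mathbb EV(X_0)$, but not otherwise on the run or on $L$.

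Let $I_*=I(\theta^*)$, let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $I_*^{1/2}\Gamma I_*^{1/2}$, and set
$$\kappa_N=\frac1{2N}\sum_{j=1}^p\Big(\sqrt{\lambda_j}-\sqrt{N-1}\Big)_+^2.\tag{5}$$

### 2.1 The algorithm

We run $N$ chains from fixed starting points. Time is divided into epochs. Epoch $k$ consists, for each chain, of $R_k$ batches of $L_k$ steps, where
$$R_k=\lceil e^{\sqrt k}\rceil,\quad L_k=R_k^2,\quad b_k=R_kL_k,\quad n_k=b_1+\dots+b_k,\quad M_k=(1+1/k)\,b_k .$$
Every batch produces an estimate $T$ as in (A3). The algorithm requires no knowledge of $\theta^*$ or $\Gamma$.

**Algorithm 2.1.** *(Initialization)* In epochs 1 and 2, run all chains with a fixed parameter.

*(Epoch $k\ge3$)*

1. Let $\bar\theta_k$ be the average of all estimates from epochs $1,\dots,k-2$, weighted by batch length, and let $I_k=I(\bar\theta_k)$. Let $\Gamma_k$ be the average of $L_{k-2}(T-\bar\theta_k)^{\otimes2}$ over the $NR_{k-2}$ batches of epoch $k-2$.

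2. Let $T^i_k$ be the average of the estimates produced in epoch $k-1$ by the chains other than $i$. Put
$$\Phi_k=\Big(\frac{M_k\,I_k}{(N-1)b_{k-1}}\Big)^{1/2},\qquad B_k=\Phi_k\Gamma_k\Phi_k,\qquad A_k=a_k(B_k),$$
where $a_k(x)=\min\{1,\sqrt{(1-1/k)/x}\}$, with $a_k(0)=1$, acts on the eigenvalues. If $N=1$, put instead $A_k=B_k=0$ and $T_k^1=\bar\theta_k$.

3. For each chain $i$, draw an independent standard normal vector $\gamma^i_k$ and set
$$\vartheta^i_k=\bar\theta_k+I_k^{-1/2}\Big\{A_kI_k^{1/2}(T^i_k-\bar\theta_k)+M_k^{-1/2}(\mathrm{Id}-A_kB_kA_k)^{1/2}\gamma^i_k\Big\}.\tag{6}$$

4. From its current state, and independently of the others, chain $i$ performs a run of length $b_k$ with $\theta_0=\Pi\vartheta^i_k$ and
$$\theta_t=\Pi\Big(\theta_{t-1}-\frac{I_k^{-1}\,\ell_{\theta_{t-1}}(U_t)}{M_k-t}\Big).\tag{7}$$

The eigenvalues of $\mathrm{Id}-A_kB_kA_k$ lie in $[1/k,1]$, so (6) is well defined.

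Recursion (7) is recursive maximum likelihood with the sign reversed and with increasing steps. To see its purpose, take $q_\theta=\mathcal N(\theta,1)$. Suppose that $\theta_0$ is the mean of $M$ independent $\mathcal N(\theta^*,1)$ variables, which are revealed one at a time. The mean of those not yet revealed obeys (7), without the projection. Given this mean and the past, the next variable is $\mathcal N(\theta_t,1-1/(M-t))$, which is nearly $q_{\theta_t}$. Yet the revealed variables are exactly i.i.d. $q_{\theta^*}$.

Step 3 gives $\theta_0$ the variance that this picture requires. It adds noise in the directions where the other chains are more accurate than necessary, and shrinks towards $\bar\theta_k$ in the remaining directions.

### 2.2 Strong efficiency

From now on $(U^i_t,X^i_t)$ denotes step $t$ of chain $i$, counted from the beginning of the simulation. Let $\mathbb P_i^{(n)}$ be the law of $(U^i_{n+t},X^i_{n+t})_{t\ge1}$. Let $\mathbb Q$ be the law of the stationary optimal chain, that is, of $(U_t,X_t)_{t\ge1}$ when $\theta_t\equiv\theta^*$ and $X_0\sim\pi$. We call chain $i$ *strongly efficient* if $\|\mathbb P_i^{(n)}-\mathbb Q\|_{TV}\to0$. This implies the property defined by Andrieu and Atchadé, which concerns the states alone.

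**Theorem 2.1.** *Assume (A1-3) and $N>1+\lambda_1$. Then every chain of Algorithm 2.1 is strongly efficient. More precisely, for $n\ge3$,*
$$\|\mathbb P_i^{(n)}-\mathbb Q\|_{TV}\le C(\log n)^Cn^{-1/6}.\tag{8}$$
*Each chain can be coupled with a stationary optimal chain so that the probability of any disagreement after time $n$ is at most the right side of (8).*

*Proof.* See Section 5.2. □

### 2.3 Relative entropy

Let $D^i_n$ be the relative entropy of the law of $(U^i_t,X^i_t)_{1\le t\le n}$ with respect to that of the optimal chain with the same starting point.

**Theorem 2.2.** *Assume (A1-3). For every $N\ge1$, every chain of Algorithm 2.1 satisfies*
$$\limsup_{n\to\infty}\frac{D^i_n}{\log n}\le\kappa_N .$$

*Proof.* See Section 5.3. □

### 2.4 Comments

Theorem 2.1 owes nothing to fast estimation. In epoch $k$ the parameter is in error by an amount of order $b_k^{-1/2}$, which is larger than $n_k^{-1/2}$.

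The theorem transfers to each chain every limit theorem for the optimal chain that is insensitive to finitely many steps. This includes laws of the iterated logarithm and limit theorems for functions of the proposals. For reversible $P_{\theta^*}$ it gives a central limit theorem for every $f\in L^2(\pi)$ (Roberts and Rosenthal (1997)), without domination of $f$ by a power of $V$.

The coupling is constructed for one chain at a time. It does not make the $N$ paths independent, and Remark 4.1 shows that this cannot be achieved in general. Their ergodic averages are nevertheless asymptotically independent (Remark 3.1).

## 3 Adaptive chains governed by empirical moments

### 3.1 Validity of (A3) for moment estimators

In this section we use the following standard condition.

**(A4)** For each $a\in(0,1]$ there is $C$ such that $|P_\theta f-P_{\theta'}f|_{V^a}\le C|\theta-\theta'|\,|f|_{V^a}$.

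Let $\mathcal L$ be the class of measurable functions with $|f|_{V^a}<\infty$ for all $a>0$. Along any run, $\mathbb EV(X_t)\le\mathbb EV(X_0)+C$. Hence $f(X_t)$ is bounded in every $L^r$ when $f\in\mathcal L$.

By Hölder's inequality, the geometric bound in (A2) holds for $V^a$, with rate $\rho^a$. Thus, for $f\in\mathcal L$, the solution $g_\theta=\sum_{n\ge0}(P_\theta^nf-\pi(f))$ of Poisson's equation is bounded in every $V^a$-norm, uniformly in $\theta$. It is also Lipschitz in $\theta$ in these norms, because
$$g_\theta-g_{\theta'}=\sum_{n\ge0}P_\theta^n(P_\theta-P_{\theta'})g_{\theta'}\quad\text{and}\quad\pi(P_\theta-P_{\theta'})=0 .$$
We recall the decomposition used by Andrieu and Moulines (2006).

**Lemma 3.1.** *Assume (A1), (A2) and (A4), and let $f\in\mathcal L$. Along a slow run,*
$$\sum_{t=1}^L\big(f(X_t)-\pi(f)\big)=\sum_{t=1}^L\zeta_t+O(1),\qquad\zeta_t=g_{\theta_{t-1}}(X_t)-P_{\theta_{t-1}}g_{\theta_{t-1}}(X_{t-1}),$$
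*in every $L^r$. In particular the left side is $O(\sqrt L)$ in every $L^r$.*

*Proof.* We have
$$f(X_t)-\pi(f)-\zeta_t=\big[P_{\theta_{t-1}}g_{\theta_{t-1}}(X_{t-1})-P_{\theta_t}g_{\theta_t}(X_t)\big]+\big[P_{\theta_t}g_{\theta_t}-P_{\theta_{t-1}}g_{\theta_{t-1}}\big](X_t).$$
The first bracket telescopes. The second is at most $CW(U_t)V^a(X_t)/L$ in absolute value, for any $a\in(0,1]$. The $\zeta_t$ are martingale differences, so Burkholder's inequality gives the last assertion. □

**Proposition 3.1.** *Assume (A1), (A2) and (A4). Suppose that $\theta^*=\Psi(\pi(H))$, where $H\in\mathcal L$ is vector valued and the measurable map $\Psi$ is $C^2$ near $\pi(H)$. Then*
$$T_L=\Pi\Psi\Big(\frac1L\sum_{t=1}^LH(X_t)\Big)$$
*satisfies (A3), and $\Gamma$ is the asymptotic covariance of $f=\nabla\Psi(\pi(H))H$ under $P_{\theta^*}$.*

*Proof.* Since $\theta^*$ is interior and $\Theta$ is bounded,
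$$|\Pi\Psi(h)-\theta^*-\nabla\Psi(\pi(H))(h-\pi(H))|\le C|h-\pi(H)|^2\quad\text{for all }h .$$
Lemma 3.1 therefore gives $Z=L^{-1/2}\sum_t\zeta_t+O(L^{-1/2})$ in every $L^r$. This proves (3) and the bound on $\mathbb E[Z|\mathcal F_0]$.

The conditional covariance of $\zeta_t$ is $v_{\theta_{t-1}}(X_{t-1})$, where $v_\theta=P_\theta(g_\theta^{\otimes2})-(P_\theta g_\theta)^{\otimes2}$. This function belongs to $\mathcal L$ and is Lipschitz in $\theta$ in every $V^a$-norm. Replace $\theta_{t-1}$ by $\theta^*$ and apply Lemma 3.1 to $v_{\theta^*}$. The average of the conditional covariances is then $\pi(v_{\theta^*})+O(L^{-1/2}+\delta_{2r})$ in $L^r$. As $\pi(v_{\theta^*})=\Gamma$, (4) follows. □

**Remark 3.1.** Along a chain of Algorithm 2.1, the $L^2$ norms of the parameter increments in epoch $k$, including the reset, sum to $O(k)$. Up to time $n$ they therefore sum to $O(\log^4n)$, and the decomposition of Lemma 3.1 applies to the whole path with a negligible remainder. The martingale differences of distinct chains are conditionally uncorrelated. By the martingale central limit theorem, for $f\in\mathcal L$ the $N$ ergodic averages are asymptotically independent, each with the optimal variance.

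### 3.2 Application to the Adaptive Metropolis algorithm

Let $\pi$ be a density on $\mathbb R^d$, with mean $m_\pi$ and covariance $\Sigma_\pi$, of one of the following two kinds.

(a) It is bounded and has bounded support, as in Haario et al. (2001).

(b) It is positive and $C^1$, with $\frac{x}{|x|}\cdot\nabla\log\pi(x)\to-\infty$ and $\limsup\frac x{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0$ as $|x|\to\infty$.

Let $P_\theta$ be the RWM kernel on $\{\pi>0\}$ with increments $q_\theta=\mathcal N(0,\theta)$. Let $\Theta$ consist of the symmetric matrices with spectrum in a fixed compact interval of $(0,\infty)$. Suppose that $\theta^*=(2.38^2/d)\Sigma_\pi$ is interior to $\Theta$. Take for $T_L$ the projection on $\Theta$ of $2.38^2/d$ times the empirical covariance of the batch. Write $\sigma_*^2(f)$ for the asymptotic variance under $P_{\theta^*}$, and $z=\Sigma_\pi^{-1/2}(x-m_\pi)$.

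**Proposition 3.2.** *In this setting (A1-3) hold, with*
$$\lambda_1=\tfrac12\max\big\{\sigma_*^2(z^TAz):A=A^T,\ \operatorname{tr}A^2=1\big\}.$$
*If $N>1+\lambda_1$, each of the $N$ adaptive Metropolis chains couples exactly with the optimal RWM chain. For Gaussian $\pi$, $\lambda_1\le Cd$ with an absolute constant $C$.*

*Proof.* (A1) holds with $W(u)=C(1+|u|^2)$. In case (a), $P_\theta(x,\cdot)\ge c\,\pi$ for some $c>0$ and all $\theta,x$, so (A2) holds with $V\equiv1$. In case (b), Andrieu and Moulines (2006) prove simultaneous drift and minorization over compact sets of proposal covariances, with $V=(\sup\pi/\pi)^{1/2}$. In both cases the form of the acceptance probability gives $\int K(x,u,dy)V^a(y)\le2V^a(x)$, and (A4) follows from (2). Proposition 3.1 now applies with $H(x)=(x,xx^T)$.

The Fisher information at $\theta$ is the quadratic form $\delta\mapsto\frac12\operatorname{tr}(\theta^{-1}\delta\theta^{-1}\delta)$. Hence $\delta\mapsto2^{-1/2}(\theta^*)^{-1/2}\delta(\theta^*)^{-1/2}$ is an isometry from the Fisher norm at $\theta^*$ to the Frobenius norm. It sends the centred linearization of $T_L$ to the batch average of $2^{-1/2}(zz^T-\mathrm{Id})$. This gives the formula for $\lambda_1$.

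For Gaussian $\pi$, $\operatorname{Var}_\pi(z^TAz)=2\operatorname{tr}A^2$. The spectral gap of RWM for the standard normal target, with proposal variance $2.38^2/d$, is at least $c/d$ (Andrieu et al. (2024)). Finally, $\sigma_*^2(f)$ is at most $2\operatorname{Var}_\pi(f)$ divided by the gap. □

Thus, for a Gaussian target, $\lambda_1$ is the largest integrated autocorrelation time of a quadratic form in $z$. The number of chains needed is $O(d)$, although $d(d+1)/2$ parameters are being learned.

## 4 Optimality of the threshold and of the constant

### 4.1 Lower bounds

A lower bound must involve a family of targets, since a rule could guess $\theta^*$ for any single one. We keep the densities $q_\theta$ of (A1) and let the target depend on an unknown $\eta$ in a bounded, open, convex set $E\subset\mathbb R^m$.

**(A5)** We have $K_\eta(x,u,dy)=\mathsf k_\eta(x,u,y)\,\nu(x,u,dy)$ for a fixed Markov kernel $\nu$. The function $\log\mathsf k_\eta$ is $C^3$ in $\eta$, with uniformly bounded derivatives of orders one to three. The kernels $P_{\theta,\eta}$ defined by (1) leave $\pi_\eta$ invariant, and $\|P^n_{\theta,\eta}(x,\cdot)-\pi_\eta\|_{TV}\le C\rho^n$ uniformly, with $\rho<1$. The optimal parameter $\theta^*(\eta)$ lies in the interior of $\Theta$ and is $C^2$ with bounded derivatives. Finally, let $s_\eta=\nabla_\eta\log\mathsf k_\eta$, and let $J(\eta)$ be the expectation of $s_\eta(X_0,U_1,X_1)^{\otimes2}$ under the stationary optimal chain. The matrices $J(\eta)^{-1}$ exist and are uniformly bounded.

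By uniform ergodicity, $\eta\mapsto\pi_\eta$ is Lipschitz in total variation, and so $J$ is Lipschitz. Put $G=\nabla\theta^*$. We define $\lambda_j(\eta)$ and $\kappa_N(\eta)$ as in (5), using the Cramér–Rao matrix
$$\Gamma(\eta)=G(\eta)J(\eta)^{-1}G(\eta)^T .$$

An *adaptation rule* chooses $\theta^1_t,\dots,\theta^N_t$ as measurable functions of the innovations and states of all chains up to time $t$, and of auxiliary randomness. These functions, the law of the auxiliary randomness and the starting points do not depend on $\eta$. Given the past and the auxiliary randomness, the chains make independent transitions. The rule is *consistent at $\eta$* if $\theta^i_t\to\theta^*(\eta)$ in $\mathbb P_\eta$-probability for each $i$. No rate of convergence or diminishing adaptation is required.

**Theorem 4.1.** *Assume (A1) and (A5), and fix any adaptation rule with $N$ chains. For Lebesgue almost every $\eta$ at which the rule is consistent, and for every $i$:*

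*(i) $\limsup_n D^i_n(\eta)/\log n\ge\kappa_N(\eta)$;*

*(ii) if chain $i$ is strongly efficient at $\eta$, then $N\ge1+\lambda_1(\eta)$.*

*Proof.* See Section 5.4. □

The condition in (ii) can be written $(N-1)J\succeq G^TI_*G$. The other chains must acquire information about the target at least as fast as optimally tuned innovations would disclose it.

**Corollary 4.1.** *Suppose in addition that some bounded $H$ satisfies $|\pi_\eta(H)-\pi_{\eta'}(H)|\ge c|\eta-\eta'|$ with $c>0$. Then there are statistics $T_L$, not depending on $\eta$, for which Algorithm 2.1 has the following properties. It is consistent at every $\eta$. Each chain is strongly efficient wherever $N>1+\lambda_1(\eta)$. For almost every $\eta$,*
$$\limsup_{n\to\infty}D^i_n(\eta)/\log n=\kappa_N(\eta).$$

*Proof.* (A2) and (A4) hold with $V\equiv1$. It suffices to verify (A3) with $\Gamma=\Gamma(\eta)$; the claims then follow from the three theorems and, for consistency, from Lemma 5.2.

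Let $\tilde\eta$ minimize $|\pi_{\eta'}(H)-L^{-1}\sum_tH(X_t)|$ over $\eta'$ in a finite $L^{-1/2}$-net of $E$. By Lemma 3.1, $\tilde\eta-\eta=O(L^{-1/2})$ in every $L^r$. Write $\langle f\rangle=L^{-1}\sum_tf(X_{t-1},U_t,X_t)$ and take the one-step estimator
$$T_L=\Pi\big(\theta^*(\tilde\eta)+G(\tilde\eta)J(\tilde\eta)^{-1}\langle s_{\tilde\eta}\rangle\big).$$
For bounded $f$, the average $\langle f\rangle$ is within $C(L^{-1/2}+\delta_r)$ in $L^r$ of its mean under the stationary optimal chain. To see this, subtract conditional expectations, replace $\theta_{t-1}$ by $\theta^*$ using (2), and apply Lemma 3.1.

Take $f=\nabla s_\eta$, whose mean is $-J$. A Taylor expansion, together with $|\Pi x-x|\le C|x-\theta^*|^2$, gives
$$\big\|Z-GJ^{-1}\sqrt L\,\langle s_\eta\rangle\big\|_{2r}\le C(L^{-1/2}+\delta_{4r}).$$
The terms of $\langle s_\eta\rangle$ are bounded martingale differences. Taking $f=s_\eta^{\otimes2}$, whose mean is $J$, completes the proof of (3) and (4). □

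**Remark 4.1.** The ensemble can be viewed as a single chain on $\mathcal X^N$ with parameter in $\Theta^N$. This multiplies both $G^TI_*G$ and $J$ by $N$, so the nonzero $\lambda_j$ are unchanged. By Theorem 4.1, for almost every $\eta$ at which the rule is consistent and $G(\eta)\ne0$, the ensemble cannot be coupled exactly with $N$ independent optimal chains. Its entropy constant is at least $\frac12\sum_j\lambda_j$.

**Remark 4.2.** Theorem 4.1 concerns rules which learn from the simulated paths, and it compares innovations as well as states. It does not apply to rules which use numerical values of the target density, for instance through quadrature. The smoothness in (A5) generally fails for the Metropolis acceptance probability, so Proposition 3.2 is a sufficient condition only. We leave open whether strong efficiency is attainable in the boundary case $N=1+\lambda_1$.

### 4.2 An example

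Let $\mathcal X=[0,1]^d$, $d\ge2$, and $\pi_\eta\propto\exp(\eta\cdot H)$, where $H$ is bounded and no nonzero linear combination of its components is almost everywhere constant. Consider the random scan Gibbs sampler. Its selection probabilities range over a compact convex subset of the open simplex, and $\theta^*(\eta)$ is any tuning criterion that is smooth in the sense of (A5).

Here $\mathsf k_\eta$ is a full conditional density. All densities are bounded above and away from zero, which gives uniform ergodicity. Moreover
$$J(\eta)=\sum_{u=1}^dq_{\theta^*(\eta)}(u)\,\mathbb E_{\pi_\eta}\operatorname{Cov}(H\,|\,x_{-u})$$
is uniformly positive definite, by comparison with the uniform distribution and the Efron–Stein inequality. The hypothesis of Corollary 4.1 follows from the strong convexity of the log-normalizing constant on $E$.

The innovation $U_t$ is the one coordinate in which $X_{t-1}$ and $X_t$ differ. Thus in this example the threshold $1+\lambda_1$ and the constant $\kappa_N$ are sharp for the sequence of states itself.

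## 5 Proofs

### 5.1 Three lemmas

We write $Y=\tilde O(x)$ if for every $r$ there is $C$ such that $\|Y\|_r\le Ck^Cx$ for all $k\ge3$, uniformly in any other indices. Note that
$$b_k/b_{k-1}\to1,\qquad b_k/n_k\to0,\qquad n_k\le kb_k .$$
Let $\Theta_0$ be a closed ball centred at $\theta^*$ and contained in the interior of $\Theta$.

The first lemma shows that recursion (7) hides an initial error of the right variance.

**Lemma 5.1.** *Fix $\phi\in\Theta_0$ and $\bar\theta\in\Theta$, and put $b=b_k$, $M=M_k$. Let $\vartheta\sim\mathcal N(\phi,(MI(\bar\theta))^{-1})$. Generate $U_1,\dots,U_b$ by (7), with $I_k=I(\bar\theta)$ and $\theta_0=\Pi\vartheta$. Then*
$$\big\|\mathrm{Law}(U_1,\dots,U_b)-q_\phi^{\otimes b}\big\|_{TV}\le Ck^C\varepsilon,\qquad\varepsilon=b^{-1/2}+|\bar\theta-\phi|,$$
*where $C$ does not depend on $\phi$, $\bar\theta$ or $k$.*

*Proof.* After a linear change of parameter with uniformly bounded distortion, we may assume $I(\bar\theta)=\mathrm{Id}$. We shall only use that $\Pi$ maps into $\Theta$ and fixes $\Theta$. Put
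$$m_t=M-t\ge b/k,\qquad\xi_t=\ell_{\theta_{t-1}}(U_t),\qquad\Delta_t=\vartheta-\phi-\sum_{j\le t}\xi_j/m_j .$$
The $\xi_t$ are martingale differences, so $\max_t|\Delta_t|=\tilde O(b^{-1/2})$. Let $\Omega_0$ be the event that $\phi+\Delta_t\in\Theta$ for all $t\le b$. Its complement has probability smaller than any power of $1/b$. On $\Omega_0$ we have $\theta_t-\phi=\Delta_t$. It follows that $\theta_t-\phi=\tilde O(b^{-1/2})$.

Let $E_t=\nabla\ell_{\theta_{t-1}}(U_t)+\mathrm{Id}$. Its conditional mean is $\mathrm{Id}-I(\theta_{t-1})=\tilde O(\varepsilon)$. The conditional mean of $|\xi_t|^2$ is $p+\tilde O(\varepsilon)$. Burkholder's inequality gives
$$\sum_tE_t\Delta_{t-1}=\tilde O(\varepsilon\sqrt b),\qquad\sum_t\Delta_{t-1}^TE_t\Delta_{t-1}=\tilde O(\varepsilon),\qquad\sum_t\frac{|\xi_t|^2}{m_t}=p\log\frac M{m_b}+\tilde O(\varepsilon).\tag{9}$$
The definition of $\Delta_t$ gives two exact identities:
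$$\xi_t+\Delta_{t-1}=m_{t-1}\Delta_{t-1}-m_t\Delta_t,$$
$$2\Delta_{t-1}\cdot\xi_t+|\Delta_{t-1}|^2=m_{t-1}|\Delta_{t-1}|^2-m_t|\Delta_t|^2+|\xi_t|^2/m_t .$$
On $\Omega_0$, Taylor expansions at $\theta_{t-1}$ give
$$\ell_\phi(U_t)=\xi_t+\Delta_{t-1}-E_t\Delta_{t-1}+O\big(W(U_t)|\Delta_{t-1}|^2\big),$$
$$\log\frac{q_{\theta_{t-1}}}{q_\phi}(U_t)=\Delta_{t-1}\cdot\xi_t+\tfrac12|\Delta_{t-1}|^2-\tfrac12\Delta_{t-1}^TE_t\Delta_{t-1}+O\big(W(U_t)|\Delta_{t-1}|^3\big).$$
Let $S=\sum_t\ell_\phi(U_t)$ and $\Lambda=\prod_t(q_{\theta_{t-1}}/q_\phi)(U_t)$. Summing and using (9), we obtain on $\Omega_0$
$$M\Delta_0-S=m_b\Delta_b+\tilde O(\varepsilon\sqrt b),\tag{10}$$
$$\log\Lambda=\frac M2|\Delta_0|^2-\frac{m_b}2|\Delta_b|^2+\frac p2\log\frac M{m_b}+\tilde O(\varepsilon).\tag{11}$$

Let $\mathsf P$ be the law of $(\Delta_0,U_1,\dots,U_b)$. Let $\mathsf R$ be the law under which the $U_t$ are i.i.d. $q_\phi$ and, given them, $\Delta_0\sim\mathcal N(S/M,\,m_bM^{-2}\mathrm{Id})$. Then
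$$\log\frac{d\mathsf P}{d\mathsf R}=\log\Lambda-\frac M2|\Delta_0|^2-\frac p2\log\frac M{m_b}+\frac{|M\Delta_0-S|^2}{2m_b}.$$
By (10), the last term is $\frac12m_b|\Delta_b|^2+\tilde O(\varepsilon)$ on $\Omega_0$. By (11), the whole expression is therefore $\tilde O(\varepsilon)$ on $\Omega_0$. Hence
$$\|\mathsf P-\mathsf R\|_{TV}=\mathbb E_{\mathsf P}\Big(1-\frac{d\mathsf R}{d\mathsf P}\Big)_+\le\mathsf P(\Omega_0^c)+\mathbb E_{\mathsf P}\Big[\mathbf 1_{\Omega_0}\Big|\log\frac{d\mathsf P}{d\mathsf R}\Big|\Big]\le Ck^C\varepsilon .$$
Taking the marginal of the innovations proves the lemma. □

By relabelling, it suffices to study chain 1. In any epoch, a chain uses the other chains only through earlier epochs. We may therefore execute the algorithm serially: epoch by epoch, and within an epoch in the order $1,\dots,N$. We use the filtration of this serial execution. For a given batch, $Z$ denotes its normalized error as in (A3), and $\mathcal F^-$ the $\sigma$-field at its start.

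**Lemma 5.2.** *For the batches of epoch $k$,*
$$\|Z\|_r\le C,\qquad\mathbb E[Z|\mathcal F^-]=\tilde O(R_k^{-1}),\qquad\mathbb E[Z^{\otimes2}|\mathcal F^-]=\Gamma+\tilde O(R_k^{-1}).\tag{12}$$
*The parameters used in epoch $k$ satisfy $\max_t|\theta_t-\theta^*|=\tilde O(b_k^{-1/2})$. Moreover,*
$$\|\bar\theta_k-\theta^*\|_r\le Cn_k^{-1/2},\qquad Nn_k\,\mathbb E(\bar\theta_k-\theta^*)^{\otimes2}\to\Gamma,\qquad\Gamma_k=\Gamma+\tilde O(R_k^{-1/2}).\tag{13}$$

*Proof.* The drift condition bounds $\mathbb EV(X^i_t)$ uniformly. A step of (7) has size at most $CkW(U_t)/b_k$, so all batches are slow for large $k$. The finitely many other batches have bounded $Z$. Thus (3) gives the first part of (12). By Minkowski's inequality, $\bar\theta_k-\theta^*$ and $T^i_k-\theta^*$ are $\tilde O(R_k^{-1})$.

Let $\mathsf m$ be the maximum over the epoch of $|\sum_{j\le t}I_k^{-1}\ell_{\theta_{j-1}}(U_j)/(M_k-j)|$. By Burkholder's inequality, $\mathsf m=\tilde O(b_k^{-1/2})$. If $|\vartheta_k^i-\theta^*|+\mathsf m$ is smaller than the radius of $\Theta_0$, no projection occurs. Otherwise we use the boundedness of $\Theta$. In both cases,
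$$\max_t|\theta_t-\theta^*|\le C\big(|\bar\theta_k-\theta^*|+|T^i_k-\theta^*|+b_k^{-1/2}|\gamma^i_k|+\mathsf m\big).\tag{14}$$
The right side is $\tilde O(R_k^{-1})$, and (4) gives the rest of (12).

Now split each $Z$ into its conditional mean and a martingale difference. This yields $T^i_k-\theta^*=\tilde O(b_k^{-1/2})$ when $N\ge2$. Next,
$$\bar\theta_k-\theta^*=\frac1{Nn_{k-2}}\sum\sqrt L\,Z,$$
where the sum runs over the batches of epochs $1,\dots,k-2$ and $L$ is the batch length. The conditional means contribute $\tilde O(R_k/b_k)$, which is $o(n_k^{-1/2})$. The martingale part has $L^r$ norm $O(n_k^{-1/2})$ and covariance $(\Gamma+o(1))/(Nn_k)$. This proves the first two parts of (13), and (14) then gives the asserted bound on the parameters.

Finally, $\Gamma_k$ is the average of $(Z-\sqrt{L_{k-2}}(\bar\theta_k-\theta^*))^{\otimes2}$ over $NR_{k-2}$ batches. The centring term is $\tilde O(R_k^{-1/2})$. The last part of (13) follows from (12) and Burkholder's inequality. □

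Let $\mathcal G_k$ be the $\sigma$-field at the moment when chain 1 completes epoch $k-1$ in the serial execution. It contains the past of chain 1, and $\bar\theta_k,\Gamma_k,A_k,B_k$ are $\mathcal G_k$-measurable. For $N\ge2$, the batches which form $T^1_k$ are still to be generated at that moment. Define
$$\phi_k=\theta^*+I_k^{-1/2}(\mathrm{Id}-A_k)I_k^{1/2}(\bar\theta_k-\theta^*)\tag{15}$$
when the right side belongs to $\Theta_0$, and $\phi_k=\theta^*$ otherwise. By (13), the second case has probability $O(n_k^{-1})$. Let $\mu_k$ be the conditional law, given $\mathcal G_k$, of the innovations of chain 1 in epoch $k$, and let $\nu_k=q_{\phi_k}^{\otimes b_k}$.

**Lemma 5.3.** $\mathbb E\|\mu_k-\nu_k\|_{TV}\le Ck^CR_k^{-1/2}$.

*Proof.* Suppose first that $N\ge2$. We work on the $\mathcal G_k$-measurable event where (15) applies. Let $Z_1,\dots,Z_{R'}$, with $R'=(N-1)R_{k-1}$, correspond to the batches which form $T^1_k$, and put $Y=R'^{-1/2}\sum_jZ_j$. By (6),
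$$(M_kI_k)^{1/2}(\vartheta^1_k-\phi_k)=A_k\Phi_kY+(\mathrm{Id}-A_kB_kA_k)^{1/2}\gamma^1_k .\tag{16}$$
For measurable $f:\mathbb R^p\to[0,1]$, let $g(y)$ be the average over $\gamma_k^1$ of $f$ evaluated at the right side of (16), with $Y=y$. The Gaussian term has covariance at least $\mathrm{Id}/k$, and $A_k\Phi_k$ is bounded. Hence the first three derivatives of $g$ are bounded by $Ck^{3/2}$, uniformly in $f$.

Following Lindeberg, replace $Z_{R'},\dots,Z_1$ successively by independent $\mathcal N(0,\Gamma)$ vectors. By Taylor's formula, $\mathbb E[g(Y)|\mathcal G_k]$ changes by at most
$$Ck^{3/2}\sum_{j=1}^{R'}\mathbb E\Big[\frac{|\mathbb E[Z_j|\mathcal F_j^-]|}{R'^{1/2}}+\frac{|\mathbb E[Z_j^{\otimes2}|\mathcal F_j^-]-\Gamma|}{R'}+\frac{1+|Z_j|^3}{R'^{3/2}}\;\Big|\;\mathcal G_k\Big].$$
This bound does not depend on $f$, and it is $\tilde O(R_k^{-1/2})$ by (12).

After the replacement, (16) is conditionally a centred Gaussian vector with covariance $\mathrm{Id}+A_k\Phi_k(\Gamma-\Gamma_k)\Phi_kA_k$. Its total variation distance from $\mathcal N(0,\mathrm{Id})$ is at most $C|\Gamma-\Gamma_k|$. By (13), the conditional law of $\vartheta^1_k$ given $\mathcal G_k$ is thus within $\tilde O(R_k^{-1/2})$ of $\mathcal N(\phi_k,(M_kI_k)^{-1})$. For $N=1$ these two laws are equal wherever (15) applies.

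It remains to apply Lemma 5.1 conditionally on $\mathcal G_k$, noting that $|\bar\theta_k-\phi_k|\le C|\bar\theta_k-\theta^*|$. □

Recursion (7) does not involve the states. Consequently, given $\mathcal G_k$, the innovations and states of chain 1 in epoch $k$ have law
$$\mu_k(du_1,\dots,du_{b_k})\prod_tK(x_{t-1},u_t,dx_t).\tag{17}$$
For the optimal chain started from the same state, $\mu_k$ is replaced by $q_{\theta^*}^{\otimes b_k}$. The total variation distance and the relative entropy between these two laws are therefore those between their innovation laws.

### 5.2 Proof of Theorem 2.1

By (13), $B_k$ differs from $I_*^{1/2}\Gamma I_*^{1/2}/(N-1)$ by a deterministic $o(1)$ term and a term $\tilde O(R_k^{-1/2})$. The limit has operator norm $\lambda_1/(N-1)<1$. Hence $\mathbb P(A_k\ne\mathrm{Id})\le Ck^CR_k^{-1/2}$. When $A_k=\mathrm{Id}$ we have $\phi_k=\theta^*$, so Lemma 5.3 gives
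$$\epsilon_k:=\mathbb E\big\|\mu_k-q_{\theta^*}^{\otimes b_k}\big\|_{TV}\le Ck^Ce^{-\sqrt k/2}.$$
By convexity, the same bound holds if we condition only on the past innovations and states of chain 1.

Use (17) and a maximal coupling in each successive epoch. The path after time $n_k$ is then within $\sum_{j>k}\epsilon_j$, in total variation, of the optimal chain started from $X^1_{n_k}$. For $n_{k+1}\le n<n_{k+2}$, (A2) gives
$$\|\mathbb P_1^{(n)}-\mathbb Q\|_{TV}\le\sum_{j>k}\epsilon_j+C\rho^{b_{k+1}}\,\mathbb EV(X^1_{n_k})\le Ck^Ce^{-\sqrt k/2}.$$
Since $e^{3\sqrt k}\le n\le Cke^{3\sqrt k}$, this is (8).

By the maximal coupling theorem of Goldstein (1979), two random sequences in a standard Borel space admit a coupling in which, for every $n$, the probability of a disagreement after time $n$ equals the total variation distance between their laws after time $n$. This gives the last assertion. □

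### 5.3 Proof of Theorem 2.2

Each $D^1_n$ is finite, because $\sup_\theta\mathrm{KL}(q_\theta|q_{\theta^*})<\infty$. Let $F=\sum_t\log(q_{\phi_k}/q_{\theta^*})(U_t)$, the sum being over epoch $k$. The chain rule, convexity and (17) give
$$D^1_{n_k}-D^1_{n_{k-1}}\le\mathbb E\,\mathrm{KL}(\mu_k|q_{\theta^*}^{\otimes b_k})=\mathbb E\,\mathrm{KL}(\mu_k|\nu_k)+\mathbb E[\mu_k(F)-\nu_k(F)]+\mathbb E\,\nu_k(F).\tag{18}$$
We show that the first two terms on the right are summable in $k$.

For $\phi=\phi_k$ or $\phi=\theta^*$, let $\Lambda^\phi=\prod_t(q_{\theta_{t-1}}/q_\phi)(U_t)$. By Lemma 5.2 and Burkholder's inequality,
$$\log\Lambda^\phi=\sum_t(\theta_{t-1}-\phi)\cdot\ell_{\theta_{t-1}}(U_t)+O\Big(\sum_tW(U_t)|\theta_{t-1}-\phi|^2\Big)=\tilde O(1).\tag{19}$$
The density $f=d\mu_k/d\nu_k$ is the average of $\Lambda^{\phi_k}$ over the conditional law of $\vartheta^1_k$. Since $x(\log_+x)^2$ is convex,
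$$\nu_k\big(f(\log_+f)^2\big)\le\mathbb E\big[(\log\Lambda^{\phi_k})^2\,\big|\,\mathcal G_k\big].$$
Now $x\log x-x+1\le(1-x)_++(x-1)_+\log_+x$. By the Cauchy–Schwarz inequality,
$$\mathrm{KL}(\mu_k|\nu_k)\le\|\mu_k-\nu_k\|_{TV}+\|\mu_k-\nu_k\|_{TV}^{1/2}\,\nu_k\big(f(\log_+f)^2\big)^{1/2}.$$
Similarly,
$$|\mu_k(F)-\nu_k(F)|\le\big(2\|\mu_k-\nu_k\|_{TV}\big)^{1/2}\big(\mu_k(F^2)+\nu_k(F^2)\big)^{1/2}.$$
Here $\mathbb E\mu_k(F^2)\le Ck^C$ by (19), because $F=\log\Lambda^{\theta^*}-\log\Lambda^{\phi_k}$. Also, by independence and (13),
$$\mathbb E\nu_k(F^2)\le C\,\mathbb E\big[b_k|\phi_k-\theta^*|^2+b_k^2|\phi_k-\theta^*|^4\big]\le C .$$
Lemma 5.3 now bounds the first two terms of (18) by $Ck^CR_k^{-1/4}$, which is summable.

For the third term, (A1) gives
$$\nu_k(F)=b_k\,\mathrm{KL}(q_{\phi_k}|q_{\theta^*})=\frac{b_k}2\big|I_*^{1/2}(\phi_k-\theta^*)\big|^2+O\big(b_k|\phi_k-\theta^*|^3\big).$$
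The bounded matrices $A_k$ converge in probability to a matrix $A$ which commutes with $I_*^{1/2}\Gamma I_*^{1/2}$. On the eigenspace of $\lambda_j>0$ it has eigenvalue $\min\{1,\sqrt{(N-1)/\lambda_j}\}$. By (13), the variables $n_k|\bar\theta_k-\theta^*|^2$ are uniformly integrable. Hence (13) and (15) give
$$\mathbb E\nu_k(F)=\frac{b_k}{2Nn_k}\Big(\operatorname{tr}\big[(\mathrm{Id}-A)^2I_*^{1/2}\Gamma I_*^{1/2}\big]+o(1)\Big)=(\kappa_N+o(1))\frac{b_k}{n_k}.$$
As $b_k/n_k\le\log(n_k/n_{k-1})$, summation of (18) yields $D^1_{n_k}\le(\kappa_N+o(1))\log n_k$. The theorem follows because $D_n^1$ is nondecreasing and $\log n_{k+1}/\log n_k\to1$. □

### 5.4 Proof of Theorem 4.1

Take $i=1$ and write $D_n=D_n^1$ and $I_\eta=I(\theta^*(\eta))$. Let $\mathcal O_t=\sigma(U^1_j,X^1_j:j\le t)$. Under $\mathbb P_\eta$, define
$$\ell_t=\ell_{\theta^*(\eta)}(U^1_t),\qquad e_t=\mathbb E_\eta[\ell_t|\mathcal O_{t-1}],\qquad Y_n=\sum_{t\le n}\ell_t,\qquad\tilde Y_n=\sum_{t\le n}(\ell_t-e_t),$$
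$$S^j_n=\sum_{t\le n}s_\eta(X^j_{t-1},U^j_t,X^j_t),\qquad S'_n=\sum_{j\ge2}S^j_n,\qquad S_n=S^1_n+S_n' .$$
The rule does not depend on $\eta$, so $S_n$ is the score for $\eta$ of the whole simulation up to time $n$.

The idea is that tracking $\theta^*(\eta)$ forces a definite covariance between $Y_n$ and $S_n$. The martingale $\tilde Y_n$ can supply only part of this covariance. The rest must come from the drifts $e_t$, which cost entropy.

**Step 1: preliminary estimates.** Uniformly in $\eta$, we have $\|S^j_n\|_4\le C\sqrt n$ and $\mathbb E_\eta|\nabla_\eta Y_n|\le Cn$. The derivative is taken with the data held fixed.

Suppose that the rule is consistent at $\eta$. Comparing the last $l$ transitions with those of the optimal kernel gives
$$\|\mathrm{Law}(X^j_t)-\pi_\eta\|_{TV}\le C\rho^l+C\sum_{t'=t-l}^{t-1}\mathbb E_\eta|\theta^j_{t'}-\theta^*(\eta)| .$$
Thus the left side tends to zero. By (2) and the orthogonality of martingale differences,
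$$\tfrac1n\mathbb E_\eta S_n^{\otimes2}\to NJ,\qquad\tfrac1n\mathbb E_\eta S_n'^{\otimes2}\to(N-1)J,\qquad\tfrac1n\mathbb E_\eta\tilde Y_n^{\otimes2}\preceq I_\eta+o(1),\tag{20}$$
$$\tfrac1n\nabla_\eta Y_n\to-I_\eta G\quad\text{in }L^1(\mathbb P_\eta).\tag{21}$$
Both $\tilde Y$ and $S^1$ are $\{\mathcal O_t\}$-martingales, and the increment of $S^1$ is centred given $\mathcal O_{t-1}$ and $U^1_t$. Therefore
$$\mathbb E_\eta\big[\tilde Y_n(S^1_n)^T\big]=0.\tag{22}$$

Let $f_tq_{\theta^*}$ be the conditional density of $U^1_t$ given $\mathcal O_{t-1}$, and put $\mathsf h_t=\int f_t\log f_t\;q_{\theta^*}\,d\mu$. By the chain rule, $D_n=\sum_{t\le n}\mathbb E_\eta\mathsf h_t$. Let $\mathsf a_t=\mathbb E_\eta[\,|\theta^1_{t-1}-\theta^*|\;|\,\mathcal O_{t-1}]$. These variables are bounded and tend to zero in probability.

We use the inequality $3(x-1)^2\le(2x+4)(x\log x-x+1)$, familiar from the proof of Pinsker's inequality. Together with Cauchy–Schwarz and (2), it gives, simultaneously for all $v\in\mathbb R^p$,
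$$(v\cdot e_t)^2\le\int\frac{3(f_t-1)^2}{f_t+2}\,q_{\theta^*}d\mu\int(v\cdot\ell_{\theta^*})^2\,\frac{f_t+2}3\,q_{\theta^*}d\mu\le2\mathsf h_t\,(1+C\mathsf a_t)\,v^TI_\eta v.\tag{23}$$

**Step 2: integration by parts near a density point.** Let $E_0$ be a Borel set of points at which the rule is consistent, and let $\eta_0\in E_0$ be a Lebesgue density point of $E_0$. Write $\lambda_j=\lambda_j(\eta_0)$. The singular value decomposition of $I_{\eta_0}^{1/2}GJ^{-1/2}$ provides vectors $\alpha_j,\beta_j$, for each $\lambda_j>0$, such that at $\eta_0$
$$\alpha_j^TI_{\eta_0}\alpha_{j'}=\beta_j^TJ\beta_{j'}=\mathbf 1(j=j'),\qquad\alpha_j^TI_{\eta_0}G\beta_j=\sqrt{\lambda_j}.$$
Put $y_j=\alpha_j\cdot Y_n/\sqrt n$ and $\sigma_j=\beta_j\cdot S_n/\sqrt n$.

Fix $\varepsilon\in(0,1)$ and let $\tau=\varepsilon^{-2}$. By rescaling a bump function around $\eta_0$, choose a smooth probability density $w$, compactly supported in $E$, with two properties. First, $\int_{E\setminus E_0}w\le\varepsilon/\tau$. Second, $I_\eta$, $G$ and $J$ are within $\varepsilon$ of their values at $\eta_0$ on the support of $w$. Write
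$$\bar{\mathbb E}=\int_{E_0}w(\eta)\,\mathbb E_\eta\,d\eta,$$
and let $\bar{\mathbb P}$ be the corresponding subprobability measure. Below, $C$ does not depend on $\varepsilon$, $w$ or $n$, and $o(1)$ refers to $n\to\infty$ with $\varepsilon$ and $w$ fixed. The limits of Step 1 pass to $\bar{\mathbb E}$ by dominated convergence.

Let $\chi$ be smooth and odd, with $\chi(y)=y$ on $[-\tau,\tau]$, $0\le\chi'\le1$ and $|\chi|\le2\tau$. The integral over $E$ of $\beta_j\cdot\nabla_\eta\{w(\eta)\mathbb E_\eta\chi(y_j)\}$ vanishes. For fixed $n$ the likelihood ratios between different values of $\eta$ are bounded, so we may differentiate under the expectation. Dividing by $\sqrt n$ gives
$$\int w\,\mathbb E_\eta[\chi(y_j)\sigma_j]\,d\eta=-\int w\,\mathbb E_\eta\Big[\chi'(y_j)\,\alpha_j^T\frac{\nabla_\eta Y_n}n\beta_j\Big]d\eta+o(1).$$
The set $E\setminus E_0$ contributes at most $C\varepsilon$ to either side. By (21),
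$$\bar{\mathbb E}[\chi(y_j)\sigma_j]\ge\sqrt{\lambda_j}-C\,\bar{\mathbb P}(|y_j|>\tau)-C\varepsilon-o(1).\tag{24}$$

**Step 3: proof of (ii).** Let $E_0$ be the Borel set of $\eta$ at which the rule is consistent and $n^{-1/2}(Y_n,S^1_n)$ converges in law to $\mathcal N(0,I_\eta)\otimes\mathcal N(0,J)$. This convergence holds for the stationary optimal chain, by the central limit theorem for stationary ergodic martingale differences. Hence $E_0$ contains every point at which the rule is consistent and chain 1 is strongly efficient.

Let $\eta_0$ be a density point of $E_0$ with $\lambda_1>0$. By independence in the limit and uniform integrability, $\bar{\mathbb E}[\chi(y_1)\,\beta_1\cdot S_n^1/\sqrt n]\to0$. The convergence in law also gives
$$\limsup_n\bar{\mathbb E}\chi(y_1)^2\le1+C\varepsilon,\qquad\limsup_n\bar{\mathbb P}(|y_1|>\tau)\le C\varepsilon .$$
By Cauchy–Schwarz and (20), $\limsup_n\bar{\mathbb E}[\chi(y_1)\sigma_1]\le\sqrt{N-1}+C\varepsilon$. Comparing with (24) and letting $\varepsilon\to0$, we obtain $\lambda_1\le N-1$. Almost every point of $E_0$ is a density point, and (ii) follows.

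**Step 4: proof of (i).** Fix a rational $c>0$ and an integer $n_0$. Let $E_0$ be the Borel set of $\eta$ at which the rule is consistent and $D_n(\eta)\le c\log n$ for all $n\ge n_0$. There are countably many such sets, so it suffices to prove that $\kappa_N(\eta_0)\le c$ at each density point $\eta_0$ of $E_0$.

Put $\omega_j=(\sqrt{\lambda_j}-\sqrt{N-1})_+$, so that $|\omega|^2=2N\kappa_N(\eta_0)$. Put $h_t=\bar{\mathbb E}\mathsf h_t$, so that $\sum_{t\le n}h_t\le c\log n$ for $n\ge n_0$.

We first remove the truncation in (24). By (20) and (23),
$$\bar{\mathbb E}y_j^2\le C(1+Q_n),\qquad Q_n=\frac1n\Big(\sum_{t\le n}\sqrt{h_t}\Big)^2 .$$
We have $\mathbf 1(|y|>\tau)\le\varepsilon y^2$ and
$$|y-\chi(y)|\,|\sigma|\le\tau^{-1/2}|y|^{3/2}|\sigma|\le\varepsilon\,(y^2+\sigma^4).$$
Therefore (24) implies
$$\bar{\mathbb E}[y_j\sigma_j]\ge\sqrt{\lambda_j}-C\varepsilon(1+Q_n)-o(1).\tag{25}$$

For the opposite bound, write $Y_n=\tilde Y_n+\sum_te_t$. By (20), (22) and Cauchy–Schwarz, the contribution of $\tilde Y_n$ to $\bar{\mathbb E}[y_j\sigma_j]$ is at most $\sqrt{N-1}+C\varepsilon+o(1)$. In the contribution of $e_t$ we may replace $S_n$ by $S_{t-1}$, since $S$ is a martingale for the filtration of the whole simulation. With $v_t=\sum_j\omega_j(\beta_j\cdot S_{t-1})\alpha_j$, this gives
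$$\sum_j\omega_j\bar{\mathbb E}[y_j\sigma_j]\le\sqrt{N-1}\sum_j\omega_j+\frac1n\sum_{t\le n}\bar{\mathbb E}[v_t\cdot e_t]+C\varepsilon+o(1).\tag{26}$$
The fourth moment bound on $S_{t-1}$ gives $\bar{\mathbb E}[\mathsf a_t|v_t|^2]=o(t)$. Hence (20), (23) and Cauchy–Schwarz show that, for all large $t$,
$$\bar{\mathbb E}[v_t\cdot e_t]\le(1+C\varepsilon)\,|\omega|\sqrt{2Nt\,h_t}.$$
Since $\sum_j\omega_j(\sqrt{\lambda_j}-\sqrt{N-1})=|\omega|^2$, we deduce from (25) and (26) that
$$|\omega|^2\le(1+C\varepsilon)\frac{|\omega|}n\sum_{t\le n}\sqrt{2Nt\,h_t}+C\varepsilon(1+Q_n)+o(1).\tag{27}$$

Divide (27) by $n$ and sum over $n\le\bar n$, where $\bar n\ge n_0$. Hardy's inequality gives
$$\sum_{n\le\bar n}\frac{Q_n}n\le4\sum_{t\le\bar n}h_t\le4c\log\bar n .$$
Using $\sum_{n\ge t}n^{-2}\le t^{-1}+t^{-2}$ and Cauchy–Schwarz, we also have
$$\sum_{n\le\bar n}\frac1{n^2}\sum_{t\le n}\sqrt{t\,h_t}\le(c\log\bar n)^{1/2}(\log\bar n+C)^{1/2}.$$
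Divide by $\log\bar n$, let $\bar n\to\infty$, and then let $\varepsilon\to0$. The result is $|\omega|^2\le|\omega|\sqrt{2Nc}$, that is, $\kappa_N(\eta_0)\le c$. □
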